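\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lin}{\mathcal{L}^{in}}
\newcommand{\Lout}{\mathcal{L}^{out}}

\title{Shortening the Analysis of a Debiased First-order Method\\
for Approximate Bi-level Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate bi-level optimization (ABLO) minimizes a loss evaluated after $r$
steps of an inner gradient descent. The \textit{first-order method} (FOM) does
not differentiate through these steps, and its unbiased version (UFOM) corrects
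it at random times. \citet{source} proved that UFOM-based SGD approaches
stationarity and that FOM-based SGD need not. We give short, self-contained
proofs of both theorems. For convergence, one identity for Taylor remainders
replaces the recursive smoothness estimates, and the step sizes no longer have
to be square-summable. For divergence, we use a single convex task on which FOM
is gradient descent on $\sqrt{1+x^2}$, so that no probabilistic argument is
needed. Finally, we give a short proof that FOM also fails in the meta-learning
setting of the original counterexample.
\end{abstract}

\section{Introduction}

Approximate bi-level optimization (ABLO) tunes a parameter $\theta$ by running
$r$ steps of an inner gradient descent (GD) and scoring the result with an outer
loss. Examples include hyperparameter optimization \citep{franceschi,shaban},
architecture search \citep{darts} and model-agnostic meta-learning, or MAML
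\citep{maml}. The outer problem is usually solved by stochastic gradient descent
(SGD).

Back-propagation through the inner loop needs memory proportional to $r$. The
\textit{first-order method} (FOM) avoids this cost by discarding all second
derivatives, and is therefore biased. \citet{source} introduced the
\textit{unbiased first-order method} (UFOM), which corrects FOM with probability
$q$. Their main result (their Theorem 1) states that UFOM-based SGD approaches
stationarity, at a rate whose dependence on $q$ is explicit. A companion result
(their Theorem 2) states that the gradient can stay arbitrarily large along the
iterates of FOM.

Each of the original proofs takes several pages. The first compares two inner
trajectories and their two backward passes, and solves three nested recursions
to obtain a Lipschitz constant for the outer gradient. The second builds two
piecewise-polynomial tasks, traps the random iterates in a quadratic region by a
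three-case analysis, and then computes their limit.

We prove both theorems under the original assumptions, using only calculus and
elementary probability:

1. We prove convergence of UFOM (Th.~\ref{th:conv}) \textbf{without comparing
the gradients of two trajectories}. SGD only needs a quadratic bound on the
Taylor remainder of the objective. On the joint state of outer and inner
variables the objective is a plain composition, and such bounds pass through a
composition by a one-line identity. The resulting statement is slightly stronger
than the original: the condition $\sum_k\gamma_k^2<\infty$ on the outer step
sizes is dropped.

2. We prove divergence of FOM (Th.~\ref{th:counter}) with \textbf{one task and a
deterministic scalar iteration}. The same convex losses work for every $r$,
every starting point and every admissible step size sequence.

3. The original counterexample is a MAML problem, although its theorem does not
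require this. We recover this extra feature separately (Prop.~\ref{prop:maml}),
using two translates of one smooth convex function.

Appendix~\ref{sec:proofs} contains complete proofs. Appendix~\ref{sec:related}
compares them with earlier arguments and identifies the ingredients that we
borrow.

\section{Preliminaries}

We recall the setting of \citet{source} and write the objective as a
composition. Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm or its
operator norm. We write $Jf$ for the Jacobian of $f$, $\partial_\theta$ and
$\partial_\phi$ for partial derivatives, and $\nabla$ for the full gradient in
$\theta$.

\subsection{Approximate Bi-level Optimization}

Tasks $\T$ are drawn from a distribution $p(\T)$ on a nonempty set $\Omega_\T$.
We are given losses $\Lin,\Lout:\R^s\times\R^p\times\Omega_\T\to\R$ and an
initialization $V:\R^s\times\Omega_\T\to\R^p$, all measurable in $\T$, together
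with inner step sizes $\alpha_1,\dots,\alpha_r>0$, where $r\ge1$. The inner GD
is
\begin{equation}\label{eq:inner}
\phi_0=V(\theta,\T),\qquad
\phi_j=\phi_{j-1}-\alpha_j\,\partial_\phi\Lin(\theta,\phi_{j-1},\T),
\quad 1\le j\le r.
\end{equation}
The ABLO objective is
\[
\M(\theta)=\E_{p(\T)}F(\theta,\T),\qquad F(\theta,\T)=\Lout(\theta,\phi_r,\T).
\]
Given a gradient estimate $\G$, a point $\theta_0\in\R^s$ and step sizes
$\gamma_k>0$, the outer SGD is
\begin{equation}\label{eq:sgd}
\theta_k=\theta_{k-1}-\gamma_k\,\G(\theta_{k-1},\T_k),
\end{equation}
where $\T_1,\T_2,\dots$ are independent samples from $p(\T)$. We call the step
sizes \textit{admissible} if $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$.

\subsection{Exact Gradients}

Fix a task and omit it from the notation. Carry $\theta$ along with $\phi$ by
setting
\[
\Phi_0(\theta)=(\theta,V(\theta)),\qquad
\Phi_j(\theta,\phi)=\bigl(\theta,\ \phi-\alpha_j\,\partial_\phi\Lin(\theta,\phi)\bigr).
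\]
Then \eqref{eq:inner} says that
\begin{equation}\label{eq:chain}
F=\Lout\circ\Phi_r\circ\dots\circ\Phi_1\circ\Phi_0 .
\end{equation}
Hence $\nabla F^\top=J\Lout\,J\Phi_r\cdots J\Phi_1\,J\Phi_0$, where the factors
\begin{equation}\label{eq:jac}
J\Lout=\begin{pmatrix}\partial_\theta\Lout\\ \partial_\phi\Lout\end{pmatrix}^{\!\top},
\quad
J\Phi_j=\begin{pmatrix}I&0\\
-\alpha_j\partial_\theta\partial_\phi\Lin&I-\alpha_j\partial_\phi^2\Lin\end{pmatrix},
\quad
J\Phi_0=\begin{pmatrix}I\\ \partial_\theta V\end{pmatrix}
\end{equation}
are evaluated along the inner trajectory.

\subsection{The First-order Heuristic}

FOM replaces $J\Phi_1,\dots,J\Phi_r$ in this product by identity matrices:
\begin{equation}\label{eq:fo}
\G_{FO}(\theta,\T)=\partial_\theta\Lout(\theta,\phi_r,\T)
+\bigl(\partial_\theta V(\theta,\T)\bigr)^\top\partial_\phi\Lout(\theta,\phi_r,\T).
\end{equation}

\section{The Unbiased First-Order Method (UFOM)}

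Fix $q\in(0,1]$. At each outer step UFOM draws $\xi\sim\mathrm{Bernoulli}(q)$,
independently of all tasks and all other draws, and uses the estimate
$\G_{UFO}=\G_{FO}+\frac{\xi}{q}(\nabla F-\G_{FO})$. It is convenient to center
this expression at the exact gradient:
\begin{equation}\label{eq:ufo}
\G_{UFO}=\nabla F+\eta\,(\nabla F-\G_{FO}),\qquad
\eta=\frac{\xi}{q}-1,\qquad \E\eta=0,\qquad \E\eta^2=\frac1q-1 .
\end{equation}

\section{Theoretical Results}

We list the assumptions, define the quantities that enter the rate, and then
state the convergence and divergence results.

\subsection{Assumptions}

Both assumptions are those of \citet{source}.

\begin{assumption}\label{as:lip}
For each task, $\Lin$ and $\Lout$ are twice differentiable in $(\theta,\phi)$
and $V$ is differentiable in $\theta$. There are constants
$M_1,M_2,L_1,L_2,L_3>0$, common to all tasks, such that
\begin{itemize}
\item $\partial_\theta V$ is bounded by $M_1$ and is $M_2$-Lipschitz;
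\item $\partial_\theta\Lin$, $\partial_\phi\Lin$, $\partial_\theta\Lout$ and
$\partial_\phi\Lout$ are bounded by $L_1$ and are $L_2$-Lipschitz;
\item $\partial_\theta\partial_\phi\Lin$ and $\partial_\phi^2\Lin$ are
$L_3$-Lipschitz.
\end{itemize}
Here Lipschitz constants in $(\theta,\phi)$ refer to the norm
$\|\theta\|+\|\phi\|$.
\end{assumption}

\begin{assumption}\label{as:reg}
At every $\theta$, the quantities $\M(\theta)$, $\nabla\M(\theta)$ and
$\E_{p(\T)}\nabla F(\theta,\T)$ exist, and the last two are equal. Moreover,
$\M_*=\inf_\theta\M(\theta)>-\infty$.
\end{assumption}

Given Assumption~\ref{as:lip}, Assumption~\ref{as:reg} holds whenever there are
finitely many tasks and $\Lout$ is bounded below.

\subsection{Bias and Variance}

The rate is expressed through
\begin{gather*}
\mathbb{D}^2=\sup_\theta\E_{p(\T)}\|\G_{FO}(\theta,\T)-\nabla F(\theta,\T)\|^2,\qquad
\mathbb{V}^2=\sup_\theta\E_{p(\T)}\|\nabla F(\theta,\T)\|^2,\\
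S_q=(1/q-1)\,\mathbb{D}^2+\mathbb{V}^2 .
\end{gather*}
We will only need to know that these are finite.

A closed-form bias bound can nevertheless be read off from \eqref{eq:jac}. With
the norm $\|\theta\|+\|\phi\|$ on pairs, Assumption~\ref{as:lip} gives
$\|J\Lout\|\le L_1$, $\|J\Phi_j-I\|\le\alpha_jL_2$ and $\|J\Phi_0\|\le1+M_1$.
Expanding $J\Phi_r\cdots J\Phi_1$ around the identity yields
$\mathbb{D}\le(1+M_1)L_1\bigl(\prod_{j=1}^r(1+\alpha_jL_2)-1\bigr)$.

\subsection{UFOM Converges and FOM Diverges}

\begin{theorem}[Convergence of UFOM]\label{th:conv}
Let Assumptions~\ref{as:lip} and~\ref{as:reg} hold. Let $q\in(0,1]$ and
$\theta_0\in\R^s$, and let $\theta_k$ be the iterates \eqref{eq:sgd} with
$\G=\G_{UFO}$. Then

1) if the step sizes are admissible, then
$\liminf_{k\to\infty}\E\|\nabla\M(\theta_k)\|^2=0$;

2) if $\gamma_k=k^{-1/2}$, then there is a constant $H$, independent of $q$ and
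$k$, such that for all $k\ge1$
\[
\min_{0\le u<k}\E\|\nabla\M(\theta_u)\|^2\le H\,S_q\,\frac{1+\log k}{\sqrt k}.
\]
In particular, for every $\epsilon>0$ the left-hand side is
$S_q\cdot O(k^{-1/2+\epsilon})$, with an implied constant independent of $q$.
\end{theorem}

This is Theorem 1 of \citet{source}, except that their part 1 also assumes
$\sum_k\gamma_k^2<\infty$. Without that assumption, the positive result for UFOM
and the following negative result for FOM concern the same step sizes.

\begin{theorem}[Divergence of FOM]\label{th:counter}
Let $p,s\ge1$ and $\alpha,D>0$, and take $\alpha_j=\alpha$ for all $j$. There is
a single-task problem with convex losses which, for every $r\ge1$, satisfies
Assumptions~\ref{as:lip} and~\ref{as:reg} and has the following property. For
every $\theta_0$ and all admissible step sizes, the iterates \eqref{eq:sgd} with
$\G=\G_{FO}$ are deterministic and
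\[
\lim_{k\to\infty}\|\nabla\M(\theta_k)\|^2=2D>D .
\]
\end{theorem}

This contains Theorem 2 of \citet{source}, which asserts, for $p=s$, the
existence of a problem with $\liminf_k\E\|\nabla\M(\theta_k)\|^2>D$. The next
statement is not needed for either theorem. It records the additional structure
of their example.

\begin{proposition}[Divergence of first-order MAML]\label{prop:maml}
Let $p=s$, $r\ge1$ and $\alpha,D>0$, and take $\alpha_j=\alpha$ for all $j$.
There is a two-task problem satisfying Assumptions~\ref{as:lip}
and~\ref{as:reg}, in which $V(\theta,\T)=\theta$ and $\Lin=\Lout$ is a convex
function of $\phi$ that does not depend on $\theta$, with the following
property. For every $\theta_0$ and all admissible step sizes, the FOM iterates
satisfy $\E\|\nabla\M(\theta_k)\|^2\to2D$.
\end{proposition}

\section{Conclusion}

Convergence of UFOM follows from the factorization \eqref{eq:chain}, a chain
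rule for Taylor remainders and the usual SGD inequality. Divergence of FOM is
already visible in a deterministic scalar example. We have not optimized the
dependence of $H$ on $r$, about which the original theorem makes no claim.
Recursive estimates remain useful for that question.

\appendix

\section{Related work}\label{sec:related}

\textbf{Smoothness of unrolled objectives.} The only earlier proofs of the two
theorems that we know of are those of \citet{source} and, for
$V(\theta,\T)=\theta$, of its precursor \citep{ufoblo}. The longest step in the
convergence proof is Lipschitz continuity of $\nabla\M$, and this step has close
counterparts elsewhere. \citet{ji} compare two inner paths of multi-step MAML.
\citet[Lemmas B.2--B.3]{shen} and \citet[Section 2.3]{zhang} use the forward
recursion for the Jacobian of $\phi_j$, bound its size and its variation, and
transfer these bounds to the outer gradient. These works obtain explicit
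constants, which Theorem~\ref{th:conv} does not require.

Our Lemma~\ref{lem:taylor} uses a Taylor-remainder form of the folklore fact
that maps with bounded, Lipschitz Jacobians are closed under composition.
\citet[Lemma 4.3]{roulet} apply that fact to chains of computations in deep
networks. Viewing the inner loop as a dynamical system is standard
\citep{franceschi}, and treating a parameter as a constant state coordinate is a
classical device from differential equations.

\textbf{Nonconvex SGD.} The passage from a quadratic upper bound to
\eqref{eq:descent}, and its summation, are the standard analysis of SGD
\citep{ghadimi,bottou}, which \citet{source} also follow. We claim no novelty
for this part.

\textbf{Failure of first-order methods.} The mechanism behind
Theorem~\ref{th:counter} is that FOM sees the direct dependence of $\Lout$ on
$\theta$ and misses the dependence through $\Lin$. It appears in the quadratic
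toy problem of \citet{darts} and in the counterexample for truncated
back-propagation of \citet[Theorem 3.5]{shaban}. Our example realizes it with
bounded gradients, and is arranged so that neither the FOM iterates nor the
limiting gradient depend on $r$. For MAML, \citet{fallah} give a counterexample
with one inner step, and \citet{charles} show that first-order methods on
quadratic tasks perform SGD on a surrogate loss. The second-moment recursion
that ends our proof of Proposition~\ref{prop:maml} is taken from \citet{source}.

\section{Proofs}\label{sec:proofs}

The three proofs are independent of one another.

\subsection{Theorem \ref{th:conv}}

\begin{lemma}\label{lem:taylor}
Under Assumption~\ref{as:lip} there is a constant $C$, depending only on the
constants of that assumption and on $\alpha_1,\dots,\alpha_r$, such that for all
$\T,\theta,\theta'$
\[
\|\nabla F(\theta,\T)\|\le C,\qquad
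\bigl|F(\theta',\T)-F(\theta,\T)-\nabla F(\theta,\T)^\top(\theta'-\theta)\bigr|
\le C\|\theta'-\theta\|^2 .
\]
\end{lemma}

\begin{proof}
For a differentiable map $f$ put $R_f(x,y)=f(y)-f(x)-Jf(x)(y-x)$. Call $f$
\textit{$K$-regular} if $\|Jf(x)\|\le K$ and $\|R_f(x,y)\|\le K\|y-x\|^2$ for
all $x,y$. Such a map is $K$-Lipschitz. By the chain rule,
\[
R_{g\circ f}(x,y)=R_g\bigl(f(x),f(y)\bigr)+Jg\bigl(f(x)\bigr)R_f(x,y).
\]
So if $f$ is $K$-regular and $g$ is $K'$-regular, then $g\circ f$ is
$K'(K^2+K)$-regular.

It remains to check that each factor of \eqref{eq:chain} is regular, uniformly
in $\T$. Since $R_f(x,y)=\int_0^1\bigl(Jf(x+t(y-x))-Jf(x)\bigr)(y-x)\,dt$, it
suffices that the blocks of the Jacobians \eqref{eq:jac} be uniformly bounded
and Lipschitz. This is Assumption~\ref{as:lip}. (The second derivatives of
$\Lin$ in \eqref{eq:jac} are bounded by $L_2$ because $\partial_\phi\Lin$ is
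$L_2$-Lipschitz.)
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
We have $\|\nabla F\|\le C$ and $\|\G_{FO}\|\le(1+M_1)L_1$. Hence $S_q$ is
finite and each $\theta_k$ is a bounded random variable, so all expectations
below are finite. For fixed $\theta$, \eqref{eq:ufo} and the independence of
$\eta$ and $\T$ give
\begin{equation}\label{eq:moments}
\E\,\G_{UFO}=\nabla\M,\qquad
\E\|\G_{UFO}\|^2=\E\|\nabla F\|^2+(1/q-1)\,\E\|\nabla F-\G_{FO}\|^2\le S_q .
\end{equation}
Averaging Lemma~\ref{lem:taylor} over tasks gives
$\M(\theta')\le\M(\theta)+\nabla\M(\theta)^\top(\theta'-\theta)
+C\|\theta'-\theta\|^2$. Take $\theta=\theta_{k-1}$ and $\theta'=\theta_k$, and
apply \eqref{eq:moments} conditionally on $\theta_{k-1}$. With
$m_k=\E\M(\theta_k)-\M_*$ and $a_k=\E\|\nabla\M(\theta_k)\|^2$, we obtain
\begin{equation}\label{eq:descent}
0\le m_k\le m_{k-1}-\gamma_k\,(a_{k-1}-CS_q\gamma_k).
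\end{equation}

1) Suppose $\liminf_k a_k>0$. Since $\gamma_k\to0$, the bracket in
\eqref{eq:descent} eventually exceeds a positive constant. Then
$\sum_k\gamma_k=\infty$ forces $m_k\to-\infty$, a contradiction.

2) Here $\sum_{u=1}^k\gamma_u\ge\sqrt k$ and
$\sum_{u=1}^k\gamma_u^2\le1+\log k$, so summing \eqref{eq:descent} gives
\[
\sqrt k\,\min_{0\le u<k}a_u\le m_0+CS_q(1+\log k).
\]
If $\mathbb{V}>0$, then $S_q\ge\mathbb{V}^2$ shows that $H=C+m_0/\mathbb{V}^2$
works, and this constant does not involve $q$. If $\mathbb{V}=0$, then
$\nabla\M\equiv0$ and every $a_u$ is zero.
\end{proof}

\subsection{Theorem \ref{th:counter}}

\begin{proof}
Let $\psi(z)=\sqrt{1+z^2}$. This function is convex and at least $1$, its first
three derivatives are bounded, $\psi'(z)=z/\psi(z)$, and $\psi''(0)=1$. Write
$x$ and $y$ for the first coordinates of $\theta$ and $\phi$, and take the
single task
\[
V=0,\qquad \Lin=\frac1\alpha\,\psi(y-x),\qquad
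\Lout=\psi(x)+2\sqrt D\,\psi(y+1).
\]
Both assumptions hold by the listed properties of $\psi$.

\textit{FOM drives $x$ to $0$.} Since $V=0$, \eqref{eq:fo} reduces to
$\partial_\theta\Lout$, so $x_k=\bigl(1-\gamma_k/\psi(x_{k-1})\bigr)x_{k-1}$.
For large $k$ we have $\gamma_k\le1$, and the factor lies in $[0,1]$. Thus
$B=\sup_k\psi(x_k)$ is finite, and $|x_k|\le e^{-\gamma_k/B}|x_{k-1}|$ for large
$k$. As $\sum_k\gamma_k=\infty$, we get $x_k\to0$.

\textit{The objective has slope $\sqrt{2D}$ at $0$.} The inner GD is $y_0=0$,
$y_j=y_{j-1}-\psi'(y_{j-1}-x)$. At $x=0$ every $y_j$ is zero, so differentiating
the last step in $x$ gives
\[
y_r'(0)=y_{r-1}'(0)-\psi''(0)\bigl(y_{r-1}'(0)-1\bigr)=1 .
\]
The objective $\M=\psi(x)+2\sqrt D\,\psi(y_r(x)+1)$ is a smooth function of $x$
alone, and its derivative at $0$ is therefore $2\sqrt D\,\psi'(1)=\sqrt{2D}$.
Hence $\|\nabla\M(\theta_k)\|^2\to2D$.
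\end{proof}

\subsection{Proposition \ref{prop:maml}}

\begin{proof}
Take any $f:\R\to\R$ with $f'$ bounded, $f''$ Lipschitz, $f'(0)=0$ and
$0<\alpha f''<1$, for instance $f(z)=\sqrt{1+z^2}/(2\alpha)$. Let $U$ be the
$r$-fold iterate of $z\mapsto z-\alpha f'(z)$, and let $g=f'\circ U$. Then $U$
and $g$ are continuously differentiable, $0<U'<1$, $0<g'<1/\alpha$ and $g(0)=0$.
Both $g(z)$ and $U(z)-z$ are bounded.

\textit{The tasks.} Since $U(z)-z$ is bounded, $\sup_{z>0}U'(z)=1$. So we can
pick $t_1<0<t_2$ with $U'(t_1)<U'(t_2)$. As $g(t_1)<0<g(t_2)$, there is a random
variable $t\in\{t_1,t_2\}$ with $\E g(t)=0$, and $\pi=\mathbb{P}(t=t_2)$ is
positive. Again write $x,y$ for the first coordinates of $\theta,\phi$. Let task
$t$ have $V=\theta$ and $\Lin=\Lout=f(y+t)$. Both assumptions hold, since
$f\ge f(0)$ and $f',f''$ are bounded and Lipschitz.

The inner GD gives $y_r+t=U(x+t)$. Hence $\G_{FO}$ and $\nabla\M$ vanish outside
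the first coordinate, where they equal $g(x+t)$ and
\[
\mu(x)=\E\bigl[g(x+t)\,U'(x+t)\bigr]
\]
respectively. The function $\mu$ is bounded and continuous, and $\E g(t)=0$
gives
\[
\mu(0)=\pi\,g(t_2)\bigl(U'(t_2)-U'(t_1)\bigr)>0 .
\]
For $\lambda>0$, replacing $f$ by $\lambda^2f(\cdot/\lambda)$ and $t$ by
$\lambda t$ turns $U$ and $g$ into $\lambda U(\cdot/\lambda)$ and
$\lambda g(\cdot/\lambda)$. This preserves all the conditions above and
multiplies $\mu(0)$ by $\lambda$. We may therefore assume $\mu(0)^2=2D$, and it
suffices to prove that $w_k=\E x_k^2\to0$.

\textit{The iterates.} If task $t$ is drawn at step $k$, then
$x_k=x_{k-1}-\gamma_k\,g(x_{k-1}+t)$. When $\gamma_k\le\alpha$, this point lies
between $x_{k-1}$ and $-t$, because $g(0)=0$ and $0<g'<1/\alpha$. There are only
finitely many other steps, and $g$ is bounded. So all $x_k$ lie in a
deterministic interval $[-R,R]$. The function $h(x)=\E g(x+t)$ has $h(0)=0$ and
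$h'\ge c$ on this interval for some $c>0$. Hence $xh(x)\ge cx^2$ there, and
squaring the update gives
\[
w_k\le(1-2c\gamma_k)\,w_{k-1}+\gamma_k^2\sup g^2 .
\]
Fix $\delta>0$. For large $k$ we have $2c\gamma_k\le1$ and
$\gamma_k\sup g^2\le2c\delta$, so that
$w_k-\delta\le(1-2c\gamma_k)(w_{k-1}-\delta)$. Since $\sum_k\gamma_k=\infty$, it
follows that $\limsup_k w_k\le\delta$. As $\delta$ was arbitrary, $w_k\to0$.
\end{proof}

\end{document}
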